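# ON THE CONVERGENCE PROOF FOR A RELAXED ITERATIVE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Method of Optimal Basic Descent for $\min_x\|Ax-b\|$, relaxed by a continuous function $\varphi:R^n\to(0,2)$, is considered. Linear convergence is derived from one telescoping inequality if $A$ is nonsingular, if $\sup\varphi<2$, or if the iterates are bounded. The last condition is also necessary, so the proof covers every case in which the convergence theorem of Herceg and Krejić is true. A singular $3\times3$ system shows that their theorem, as printed, does need an additional condition. Their theorem for strictly diagonally dominant matrices follows from the same inequality.

*AMS Mathematics Subject Classification:* 65F10

*Key words and phrases:* iterative method, relaxation, greedy algorithm.

## 1. Introduction

We are concerned with the linear system

$$Ax=b, \tag{1}$$

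where $A$ is a real $m\times n$ matrix of any rank and $b\in R^m$. By a solution we mean a minimizer of the Euclidean norm $\|Ax-b\|$, that is, a vector satisfying

$$A^tAx=A^tb. \tag{2}$$

Pospelov [9] introduced the Method of Optimal Basic Descent for this problem. Herceg and Krejić [6] multiplied its $k$-th step by $\varphi(x^k)$, where $\varphi$ is continuous with values in $(0,2)$. Their main result [6, Theorem 2] asserts that the iterates $x^k$ converge linearly to a solution of (2).

Read literally, this assertion is false. In Section 3 we give a consistent singular system and an admissible $\varphi$ for which $\|x^k\|\to\infty$. We prove the assertion whenever the iterates are bounded, which is the most that can be true. We also show that boundedness is automatic if $A$ is nonsingular or if $\sup\varphi<2$.

The shortest earlier arguments known to us are those for matching pursuit, by Mallat and Zhang [8], and for the Gauss–Southwell method with a constant parameter, by Griebel and Oswald [3]; see also Frommer and Szyld [2, Theorem 2]. They obtain a contraction factor $q<1$ from compactness of the unit sphere or from a spectral bound. For singular $A$ one then sums a geometric series, as in [6], and the resulting bound on the iterates contains $1/(1-q)$. With the parameters $\varphi(x^k)$ this route is circular: a bound on the iterates is needed to find $q$, and $q$ is needed to bound the iterates.

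Our proof uses no compactness lemma on the sphere, no eigenvalues and no geometric series. One inequality gives both the contraction of the residuals and a bound on the iterates. That bound does not involve $q$, so the circle does not arise. For a constant parameter the saving is modest; the main gain is that a continuous $\varphi$ needs almost no extra work. No improvement of the known rates is claimed.

Identity (7) below is classical. Telescoping the square root of the objective is an idea of Łojasiewicz [7], used for descent methods in [1] and [5]. The length of trajectories of relaxed projections is also studied in [4]. No result from these papers is assumed.

## 2. The Method of Optimal Basic Descent

Let $\{w_j\}$ be a finite family in $R^n$ with $Aw_j\ne0$ for some $j$. The method ignores vectors with $Aw_j=0$ and is unaffected by rescaling the others. We therefore discard the former and scale the latter so that $g_j=Aw_j$ are unit vectors. With parameters $\beta_k\in(0,2)$, the algorithm is

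$$x^0=0,\qquad r^k=b-Ax^k, \tag{3}$$

$$j_k\in\arg\max_j|(r^k,g_j)|,\qquad t_k=(r^k,g_{j_k}), \tag{4}$$

$$x^{k+1}=x^k+\beta_kt_kw_{j_k}. \tag{5}$$

Ties in (4) may be broken in any way. The method of [6] has $\beta_k=\varphi(x^k)$, and the original method has $\beta_k=1$. For the latter, the following is known. It will be a special case of Theorem 2.

**Theorem 1.** [9] *Let (1) be square and consistent, let $\{w_j\}$ come from an orthonormal basis, and let $\beta_k=1$. Then the iterates (3)–(5) converge to a solution $x^\infty$ of (2), and $\|x^k-x^\infty\|\le Cq^k$ for some $C$ and some $0\le q<1$.*

We return to an arbitrary system and an arbitrary finite family. Put

$$V=\operatorname{span}\{w_j\},\qquad L=AV=\operatorname{span}\{g_j\},\qquad M=\max_j\|w_j\|.$$

Let $P$ be the orthogonal projector onto $L$, and let $\rho_k=\|Pr^k\|$. A vector $x\in V$ minimizes $\|Ax-b\|$ over $V$ exactly when $P(b-Ax)=0$. If $L$ is the range of $A$, as it is when the family comes from a basis, this equation is (2). If the system is also consistent, then $\rho_k$ is just $\|r^k\|$.

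Select a basis $\{g_j\}_{j\in J}$ of $L$, let $\{h_j\}_{j\in J}$ be its dual basis in $L$, and put $\kappa=\sum_{j\in J}\|h_j\|$. Then $\kappa\ge1$, because $(h_j,g_j)=1$. Since $Pr^k=\sum_{j\in J}(r^k,g_j)h_j$, rule (4) gives

$$\rho_k\le\kappa|t_k|. \tag{6}$$

Squaring $Pr^{k+1}=Pr^k-\beta_kt_kg_{j_k}$ gives

$$\rho_k^2-\rho_{k+1}^2=\beta_k(2-\beta_k)t_k^2. \tag{7}$$

In particular, $\rho_{k+1}\le\rho_k\le\|b\|$.

## 3. Convergence of the Modified Method

We begin with a lemma on arbitrary parameters. It allows $\eta=0$, and its constant $C$ does not depend on $\eta$.

**Lemma 1.** *Suppose that $\eta\le\beta_k\le2-\varepsilon$ for all $k$, where $\eta\ge0$ and $\varepsilon>0$. Put $C=2\kappa M\|b\|/\varepsilon$ and $q=1-\eta\varepsilon/(2\kappa^2)\in[\frac12,1]$. Then*

$$\rho_k\le\|b\|q^k,\qquad\|x^l-x^k\|\le Cq^k\quad(l\ge k). \tag{8}$$

*If $\eta>0$, the iterates converge to a minimizer $x^\infty$ of $\|Ax-b\|$ over $V$, and $\|x^k-x^\infty\|\le Cq^k$.*

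*Proof.* By (7) and (6),

$$\varepsilon\beta_kt_k^2\le(\rho_k+\rho_{k+1})(\rho_k-\rho_{k+1})\le2\kappa|t_k|(\rho_k-\rho_{k+1}).$$

Hence

$$\beta_k|t_k|\le\frac{2\kappa}{\varepsilon}(\rho_k-\rho_{k+1}), \tag{9}$$

which also holds when $t_k=0$. The left side is at least $\eta\rho_k/\kappa$, so $\rho_{k+1}\le q\rho_k$. It is also at least $\|x^{k+1}-x^k\|/M$, so telescoping gives $\|x^l-x^k\|\le2\kappa M\rho_k/\varepsilon$. This proves (8). If $\eta>0$, then $q<1$, and (8) shows that the iterates have a limit $x^\infty\in V$, with $P(b-Ax^\infty)=0$ and with the stated error bound. ∎

The convergence theorem follows by applying the lemma twice.

**Theorem 2.** *Let $\varphi:R^n\to(0,2)$ be continuous and let $\beta_k=\varphi(x^k)$. Assume one of the following:*

*(a) $\sup\varphi<2$;*

*(b) $A$ is one-to-one on $V$, for instance $A$ is nonsingular;*

*(c) the iterates are bounded.*

*Then the iterates (3)–(5) converge to a minimizer $x^\infty$ of $\|Ax-b\|$ over $V$, and there are constants $C$ and $0\le q<1$ such that*

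$$\|x^k-x^\infty\|\le Cq^k.$$

*If $L$ is the range of $A$, in particular if $\{w_j\}$ comes from a basis of $R^n$, then $x^\infty$ solves (2).*

*Proof.* Condition (b) implies (c), since $x^k\in V$ and $\|Ax^k\|=\|Pb-Pr^k\|\le2\|b\|$. Under (a), or under (c) by continuity of $\varphi$, there is an $\varepsilon>0$ with $\beta_k\le2-\varepsilon$ for all $k$.

Lemma 1 with $\eta=0$ shows that all iterates lie in the ball $\|x\|\le C$. Now apply Lemma 1 with $\eta=\min_{\|x\|\le C}\varphi(x)>0$. ∎

**Remark.** Under (a) or (b), the constants depend only on $A$, $\{w_j\}$, $b$ and $\varphi$, and not on how ties are broken. Under (c), they also depend on a bound for the iterates. The dependence on $b$ and $\varphi$ is not mentioned in the statement in [6], but it is unavoidable: for $n=1$, $A=1$ and $\varphi\equiv\beta$, the error is $|b|\,|1-\beta|^k$.

For square $A$, three families are singled out in [6]. Theorem 2 gives linear convergence to a solution of (2) in the following cases.

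1. For the coordinate vectors, if $A$ is nonsingular or $\sup\varphi<2$.

2. For the columns of $A$, with every continuous $\varphi:R^n\to(0,2)$, if $\operatorname{rank}A^2=\operatorname{rank}A$. In this case $A$ maps its range bijectively onto itself, so (b) holds and $L$ is the range of $A$.

3. For the rows of $A$, with every such $\varphi$ and every $A\ne0$. Indeed, $A$ maps its row space bijectively onto its range.

The next example shows that some restriction is needed in the first case.

**Example.** Take the coordinate vectors $e_1,e_2,e_3$ and the consistent system with

$$A=\begin{bmatrix}1&0&-1\\-1&1&0\\0&-1&1\end{bmatrix},\qquad b=\begin{bmatrix}5\\-3\\-2\end{bmatrix}=A\begin{bmatrix}5\\2\\0\end{bmatrix}.$$

Put $d_k=2^{-k}$ and $\sigma_k=3k+7(1-d_k)$, so that $0=\sigma_0<\sigma_1<\cdots$ and $\sigma_k\to\infty$. Let $\psi$ be the function on $[0,\infty)$ that is affine on each $[\sigma_k,\sigma_{k+1}]$ and satisfies

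$$\psi(\sigma_k)=\frac{6+7d_k}{3+5d_k}.$$

Then $\varphi(x)=\psi(|x_1+x_2+x_3|)$ is continuous and takes values in $[13/8,2)$.

The columns $a_i$ of $A$ satisfy $(a_i,a_i)=2$ and $(a_i,a_j)=-1$ for $i\ne j$. Write $u_i^k=(r^k,a_i)$, with lower indices taken modulo 3. A step selects an index $j$ with the largest $|u_j^k|$ and adds $se_j$ to $x^k$, where $s=\varphi(x^k)u_j^k/2$. This subtracts $2s$ from $u_j^k$ and adds $s$ to the other two values.

We claim that

$$x_1^k+x_2^k+x_3^k=\sigma_k,\qquad(u^k_{k+1},u^k_{k+2},u^k_{k+3})=(3+5d_k,\,-d_k,\,-3-4d_k). \tag{10}$$

For $k=0$ the sum is $0$ and the triple is $(8,-1,-7)$, as required. Suppose that (10) holds for $k$. The only maximizing index is $j\equiv k+1$, and

$$s=3+\tfrac72d_k=\sigma_{k+1}-\sigma_k.$$

After the step,

$$(u^{k+1}_{k+2},u^{k+1}_{k+3},u^{k+1}_{k+4})=\left(3+\tfrac52d_k,\,-\tfrac12d_k,\,-3-2d_k\right).$$

Since $d_{k+1}=d_k/2$, this proves (10) for $k+1$. Consequently $\|x^k\|\to\infty$, and even the residuals do not tend to zero.

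**Remark.** The gap in [6] lies in its Lemma 1. The uniform factor $q<1$ asserted there would force $\varphi(2-\varphi)\ge1-q^2$ on $L\setminus\{0\}$, which continuity does not ensure. Moreover, that lemma is applied to the residual, and so concerns $\varphi(r^k)$ rather than $\varphi(x^k)$. If the algorithm is run with $\beta_k=\varphi(r^k)$, where $\varphi:R^m\to(0,2)$ is continuous, no additional condition is needed. Indeed, $\|r^k\|^2=\rho_k^2+\|b-Pb\|^2\le\|b\|^2$, so our Lemma 1 applies with $\eta,\varepsilon>0$.

## 4. The Nonstationary Modification

Let $A$ be square and strictly diagonally dominant, so that

$$\alpha_0=\min_i\Big(|a_{ii}|-\sum_{j\ne i}|a_{ij}|\Big)>0.$$

For such matrices, Herceg and Krejić [6] proposed the parameters

$$\beta_k=2-\omega+\omega f_k,\qquad f_k=\frac{\alpha\|x^k-x^{k-1}\|_\infty}{\|r^k\|_\infty+\|r^{k-1}\|_\infty},\qquad k\ge1. \tag{11}$$

We allow any $\beta_0\in(0,2)$. If the denominator vanishes, the solution has been reached and we put $f_k=0$. These parameters depend on two iterates, so we use Lemma 1 directly. As in [6], they are estimated by Varah's bound.

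**Theorem 3.** [10] *If $A$ is strictly diagonally dominant, then $\alpha_0\|v\|_\infty\le\|Av\|_\infty$ for all $v\in R^n$.*

*Proof.* Choose $i$ with $|v_i|=\|v\|_\infty$. Then $|(Av)_i|\ge\big(|a_{ii}|-\sum_{j\ne i}|a_{ij}|\big)|v_i|\ge\alpha_0\|v\|_\infty$. ∎

We now recover [6, Theorem 4], where positivity of $\alpha$ is implicit.

**Theorem 4.** *Let $A$ be strictly diagonally dominant, let $\{w_j\}$ span $R^n$, and let $\omega\in(0,2)$ and $0\le\alpha<\alpha_0$. Then the iterates (3)–(5) with parameters (11) satisfy $\|x^k-A^{-1}b\|\le Cq^k$ for some $C$ and some $0\le q<1$.*

*Proof.* Since $A(x^k-x^{k-1})=r^{k-1}-r^k$, Theorem 3 gives $0\le f_k\le\alpha/\alpha_0$. Lemma 1 therefore applies with the positive numbers

$$\eta=\min\{\beta_0,\,2-\omega\},\qquad\varepsilon=\min\{2-\beta_0,\,\omega(1-\alpha/\alpha_0)\}.$$

As $V=R^n$, the limit is $A^{-1}b$. ∎

## References

[1] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531–547.

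[2] Frommer, A., Szyld, D.B.: On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, arXiv:2209.03757.

[3] Griebel, M., Oswald, P.: Greedy and randomized versions of the multiplicative Schwarz method, Linear Algebra Appl. 437 (2012), 1596–1610.

[4] Güntürk, C.S., Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516.

[5] Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow, arXiv:1908.01089.

[6] Herceg, D., Krejić, N.: On a nonstationary modification of an iterative method, Univ. u Novom Sadu Zb. Rad. Prirod.-Mat. Fak. Ser. Mat. (received April 8, 1992).

[7] Łojasiewicz, S.: Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982–1983, Università di Bologna (1984), 115–117.

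[8] Mallat, S., Zhang, Z.: Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41 (1993), 3397–3415.

[9] Pospelov, V.V.: The method of optimal descent along basis elements for solving singular systems of linear algebraic equations (in Russian), Zh. Vychisl. Mat. Mat. Fiz. 31, 7 (1991), 962–969.

[10] Varah, J.M.: A lower bound for the smallest singular value of a matrix, Linear Algebra Appl. 11 (1975), 3–5.
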